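# Approximating Frequent $k$-mers from Repeat-Free Shotgun Reads: What Overlaps Can Save

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent $k$-mers can be approximated by running a $k$-mer counter on a sample of reads. For threshold $\theta$ and accuracy $\varepsilon$, SPRISS samples $\Theta(\theta\varepsilon^{-2}L^{-1}\log(1/\theta))$ reads, where $L$ is the number of $k$-mers in a read. Counting ignores the fact that shotgun reads overlap. We determine, up to constant factors, how many reads the best algorithm needs when it may err on $\gamma/\theta$ $k$-mers, for $\gamma$ below an absolute constant. We assume that reads are independent windows of a stationary source, that no read contains the same $\lceil k/2\rceil$-mer twice, that $k\ge 6\log_2(1/\theta)$, and that $k$ and the read length are at most $\theta^{-1/2}$. If no error is allowed, the sample size of SPRISS has the optimal order, even for a single genome. For fixed small $\gamma$, it can be reduced by a factor $\Theta(\log(1/\theta)+k/L)$, and by no more. Our algorithm can report $k$-mers that occur in no sampled read. When $\varepsilon/\theta$ is also fixed, $k$ can exceed the read length by $\Theta(k/\log(1/\theta))$, and this is optimal too.

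**Keywords:** frequent $k$-mers; read sampling; shotgun sequencing; lower bounds

## 1 Introduction

Many analyses of sequencing data use only the $k$-mers whose frequency reaches a threshold $\theta$. The SPRISS algorithm of Santoro, Pellegrina and Vandin [1] approximates these $k$-mers, with accuracy $\varepsilon$, by counting in a random sample of reads. A read of length $R$ contains $L=R-k+1$ $k$-mers. With the bag size and confidence used in [1], the number of sampled reads is

$$\Theta\left(\frac{\theta}{\varepsilon^2}\cdot\frac{\log(1/\theta)}{L}\right).\tag{1}$$

There are two reasons to hope for a smaller sample. First, applications tolerate a few errors: the experiments in [1] miss up to about 1% of the frequent $k$-mers. Second, a counter treats reads as unrelated strings, whereas shotgun reads are overlapping fragments of genomes. A $k$-mer that extends one symbol past the end of a read adds nothing to the count. Hence (1) deteriorates as $k$ approaches $R$, and counting says nothing for $k>R$.

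Partial occurrences are hard to use because the genomes are unknown and may share many long substrings. We determine how much they are worth in the worst case.

### 1.1 Our Contributions

There are at most $1/\theta$ frequent $k$-mers, and we allow $\gamma/\theta$ errors. All results concern stationary, repeat-free sources in the parameter range (3) of Section 2. A parameter $b\le k/16$ bounds from below the average distance between branchings of the source. Every source admits $b=\Theta(k/\log(1/\theta))$.

- For $k\le R$, we prove that the optimal number of reads is $\Theta(m^*)$, where
$$m^*=\frac{\theta}{\varepsilon^2}\cdot\frac{1}{L+\gamma b}\cdot\ln\left(2+\frac{\min(L,b)}{\gamma b}\right).\tag{2}$$
The upper bound is achieved in polynomial time (Proposition 4). The lower bound holds for every algorithm, on a single binary circular genome (Proposition 5).
- With no errors, (2) has the order of (1), so overlaps save nothing. With fixed small $\gamma$, the optimum over all repeat-free sources is
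$$\Theta\left(\frac{\theta}{\varepsilon^2}\cdot\frac{1}{L+k/\log(1/\theta)}\right).$$
Removing the logarithm from the numerator is the usual benefit of allowing errors. The additional term in the denominator comes from overlaps.
- The bound $\Theta(m^*)$ remains valid, with $L=1$, when $k$ exceeds $R$ by up to a small constant times $(\varepsilon/\theta)\gamma b$. No number of reads suffices once the excess reaches a large constant times $\gamma b$. These limits match when $\varepsilon=\Theta(\theta)$.

### 1.2 Related Works

The closest works are SPRISS [1] and SAKEIMA [2], which samples individual $k$-mers. They prove upper bounds for arbitrary datasets, and both report only $k$-mers that occur in the sample. Our upper bound needs more assumptions on the data. Our lower bounds apply to their setting as well.

The information theory of shotgun sequencing has studied the reconstruction of a genome [3, 4] and the ambiguity of assembly graphs [5]. Here the source need not be reconstructible, and the goal is to estimate frequencies. The ambiguity caused by a repeat that no read spans is classical [6, 4], and it underlies our hard instances. We analyze them by a version of Assouad's method [7].

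Assemblers already extend reads along unambiguous paths [8] and estimate copy counts through flow conservation [9]. Our algorithm shares these intuitions, but we know of no earlier minimax analysis of them for frequent $k$-mers.

Sharan, Kakade, Liang and Valiant [10] showed by a telescoping argument that short contexts predict well on average when past and future share little information. They also used parity constructions for lower bounds. Proposition 1 is an analogue of their upper bound, obtained by the halving argument [11]. Our main new ingredients are the estimator of Section 4, the bound on its total variance, and the matching tradeoff (2).

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet with at least two symbols. A *source* is a stationary random sequence $(X_i)_{i\in\mathbb Z}$ over $\Sigma$. The *frequency* of a word $w$ is $f(w)=\Pr(X_1\cdots X_{|w|}=w)$. *Reads* are independent copies of $X_1\cdots X_R$.

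The main example is a bag of circular genomes, read from a uniformly random position. Drawing reads then amounts to sampling with replacement from the dataset of all their length-$R$ substrings. For $k\le R$, $f(K)$ is the frequency of the $k$-mer $K$ in that dataset, as defined in [1].

We write
$$q=\lceil k/2\rceil,\quad L=\max(1,R-k+1),\quad \Delta=\max(0,k-R),\quad \eta=\varepsilon/\theta,\quad \tau=\theta/128.$$
A source is *repeat-free* if no read of positive probability contains the same $q$-mer twice. Repeats between distant positions or different genomes are unrestricted.

**Definition 1.** An output reports some $k$-mers $K$, each with an estimate $f_K$. A $k$-mer $K$ is an *error* if:

- $f(K)\ge\theta$ and $K$ is not reported; or
- $f(K)<\theta-\varepsilon$ and $K$ is reported; or
- $K$ is reported and $|f_K-f(K)|>\eta f(K)/2$.

The output is an *$(\varepsilon,\gamma)$-approximation* if there are at most $\gamma/\theta$ errors.

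The choice $\gamma=\theta/2$ allows no errors. It gives the $\varepsilon$-approximation of [1, 2], except that the tolerance is relative and equals $\varepsilon/2$ at the threshold. Our lower bounds also hold with their absolute tolerance $\varepsilon/2$.

**Definition 2.** For each $q$-mer $s$, fix a symbol $\phi(s)$ maximizing $f(sa)$ over $a\in\Sigma$. Position $i$ is a *right surprise* if the preceding $q$-mer $s$ has $f(s)\ge\tau$ and $X_i\ne\phi(s)$. *Left surprises* are defined symmetrically. The *branching rate* $\beta$ is the sum of the probabilities of these two events at a fixed position.

Let $\mathcal S_b$ be the class of repeat-free sources with $\beta\le1/b$. Throughout, $\gamma_0$ is a sufficiently small absolute constant, $b$ is an integer, and

$$\begin{gathered}6\log_2(1/\theta)\le k\le\theta^{-1/2},\qquad R\le\theta^{-1/2},\qquad 0<\varepsilon<\theta,\qquad \theta/2\le\gamma\le\gamma_0,\\ b_0:=\left\lfloor\frac{k}{6\log_2(1/\theta)}\right\rfloor\le b\le \frac{k}{16}.\end{gathered}\tag{3}$$

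In particular, $\theta\le 2\gamma_0$ is small. An algorithm *succeeds on $\mathcal S_b$* if, for every source in $\mathcal S_b$, it returns an $(\varepsilon,\gamma)$-approximation with probability at least $0.9$.

## 3 Warm-Up: Frequent Substrings Rarely Branch

Consider a circular genome of length $\lfloor1/\theta\rfloor$ with distinct $q$-mers. All its $k$-mers are frequent. An algorithm that reports only sampled $k$-mers therefore needs $\Omega(1/(\theta L))$ reads, even when errors are allowed.

To do better, we must predict the ends of a $k$-mer from its middle. The following results show that such predictions are usually right (see Supplemental Section A).

**Proposition 1.** *Every source has $\beta\le 4\log_2(256/\theta)/k\le1/b_0$. Hence $\mathcal S_{b_0}$ contains all repeat-free sources.*

For $0\le j\le b$, a *core of level $j$* is a word $c$ of length $k-2j$. This length is at least $q$. The $k$-mers *under* $c$ are the words $ucv$ with $u,v\in\Sigma^j$. The *residual* of $c$ is
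$$r(c)=f(c)-\max_{K\text{ under }c}f(K).$$

**Proposition 2.** *The residuals of the level-$j$ cores with $f(c)\ge2\tau$ sum to at most $2j\beta$.*

A core has more possible positions in a read than a $k$-mer has, so it is easier to count. However, using its frequency as the estimate introduces a bias, which can be much larger than $\varepsilon$.

## 4 A First Improvement: Estimating a $k$-mer from Shorter Words

Fix $K=ucv$. Starting from an occurrence of $c$, compare the source with $K$ in both directions, and stop on each side at the first mismatch.

Formally, let $u'$ be a proper suffix of $u$, possibly empty, and let $a$ differ from the symbol preceding $u'$ in $u$. Let $v'$ be a proper prefix of $v$, and let $a'$ differ from the symbol following $v'$ in $v$. We call $au'c$ a *left word*, $cv'a'$ a *right word*, and $au'cv'a'$ a *double word*. Sums over these words are indexed by these choices. Inclusion–exclusion gives

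$$f(K)=f(c)-\sum_{x\text{ left}}f(x)-\sum_{x\text{ right}}f(x)+\sum_{x\text{ double}}f(x).$$

Given $m$ reads and a word $w$ with $|w|\le R$, let $\hat f(w)$ be its number of occurrences divided by $m(R-|w|+1)$. By stationarity, $\hat f(w)$ is unbiased. For a core of level $j\ge\Delta$, we estimate $f(K)$ by

$$Z(c,K)=\hat f(c)-\sum_{x\text{ left}}\hat f(x)-\sum_{x\text{ right}}\hat f(x)+\sum_{\substack{x\text{ double}\\|x|\le R-\Delta}}\hat f(x).\tag{4}$$

Every word in the first three terms has at least $W_j=R-k+j+1$ possible positions in a read. Double words can be as long as $K$. Their effects on the variance and the bias are measured by

$$V(c,K)=\sum_{\substack{x\text{ double}\\|x|\le R-\Delta}}\frac{f(x)}{R-|x|+1},\qquad B(c,K)=\sum_{\substack{x\text{ double}\\|x|>R-\Delta}}f(x).$$

For $k\le R$ we have $B=0$, so (4) is unbiased. The next result bounds the total cost of double words (see Supplemental Section B).

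**Proposition 3.** *Take any set of distinct $k$-mers $K$, each with a core $c$ such that $f(K)>3\theta/8$ and $f(c)-f(K)\le\theta/4$. Summing over this set,*
$$\sum V(c,K)\le4\beta,\qquad \sum B(c,K)\le4\Delta\beta.$$

For comparison, the quantity corresponding to $\sum V$ for direct counting is $\sum f(K)/L$, which can equal $1/L$.

## 5 CORES: An Algorithm to Estimate Frequent $k$-mers from Their Cores

It remains to choose the cores from the data. The algorithm has an integer parameter $h$ and two modes.

- **Mode I** requires $k\le R$ and sets $h=L$. It uses level $0$ and those levels $h,2h,4h,\dots$ that are at most $b$.
- **Mode II** requires $\max(1,4\Delta)\le h\le b$. It uses only those levels $h,2h,4h,\dots$ that are at most $b$.

The cores at these levels form a forest. The parent of a core is its central substring at the next higher level.

> **Algorithm CORES.**
>
> 1. Draw two independent samples of $m$ reads. Let $\tilde f$ and $\hat f$ be their empirical frequencies.
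> 2. A level-$j$ core $c$ *closes* if some $u,v\in\Sigma^j$ satisfy
> $$\sum_{y\in\Sigma^j\setminus\{u\}}\tilde f(yc)\le\frac{\theta}{32},\qquad \sum_{y\in\Sigma^j\setminus\{v\}}\tilde f(cy)\le\frac{\theta}{32}.$$
> In that case set $K_c=ucv$, using the lexicographically first such pair.
> 3. A *leaf* is a core that closes and has no proper ancestor that closes.
> 4. For each leaf $c$, compute $Z=Z(c,K_c)$ from the second sample. Report $(K_c,Z)$ if $\hat f(c)\ge3\theta/4$ and $Z\ge\theta-\varepsilon/2$.

Only cores occurring in the second sample need to be examined, so the running time is polynomial in the size of the sample. The following is our main upper bound. The analysis and the choice of parameters are in Supplemental Section C.

**Proposition 4.** *There is an absolute constant $c_0>0$ such that, under (3), if $k\le R+c_0\eta\gamma b$, then CORES succeeds on $\mathcal S_b$ with $O(m^*)$ reads.*

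Fix $\eta$ and $\gamma$, and suppose that $L=o(b)$. The sample then contains only $o(1/\theta)$ $k$-mers. On the genome of Section 3, almost all the $k$-mers that CORES reports correctly have never been observed.

## 6 Lower Bounds

The hard genomes follow a fixed template, interrupted by a free bit every $\Theta(b)$ positions. Free bits at distance $k-d$ are correlated, with a sign that depends on the bits between them. Each sign affects at least $d$ frequencies, but a read carries information about it only if it spans both bits. Choosing $d$ just large enough to exhaust the error budget gives the following result (see Supplemental Section D).

**Proposition 5.** *There is an absolute constant $C_0$ such that, under (3):*

- *every algorithm that succeeds on $\mathcal S_b$ uses $\Omega(m^*)$ reads;*
- *if $k\ge R+C_0\gamma b$, no algorithm succeeds on $\mathcal S_b$, whatever the number of reads.*

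*Both statements hold even if the source is promised to be a single circular genome over two symbols.*

For $k\le R$, Propositions 1, 4 and 5 give these special cases.

| Errors allowed | Sources | Optimal number of reads |
|---|---|---|
| None | Any class $\mathcal S_b$ | $\Theta\big(\theta\varepsilon^{-2}\log(1/\theta)/L\big)$ |
| Fixed $\gamma\le\gamma_0$ | All repeat-free sources | $\Theta\big(\theta\varepsilon^{-2}/(L+k/\log(1/\theta))\big)$ |
| Fixed $\gamma\le\gamma_0$ | $\mathcal S_b$ with $b=\Theta(k)$ | $\Theta\big(\theta\varepsilon^{-2}/R\big)$ |

## 7 Conclusions

For repeat-free shotgun reads in the range (3), we determined the optimal tradeoff between sample size and number of errors. The sample size of SPRISS lies at its error-free end. As errors are allowed, each read becomes worth $\Theta(\gamma b)$ additional $k$-mers.

The results are asymptotic: the constants are large, and we ran no experiments. The range (3) excludes $k=31$ at the thresholds used in [1]. For $\varepsilon=o(\theta)$, our two bounds on the largest feasible value of $k-R$ differ by a factor of order $\theta/\varepsilon$.

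## References

1. D. Santoro, L. Pellegrina, F. Vandin. SPRISS: Approximating frequent $k$-mers by sampling reads, and applications. arXiv:2101.07117. Journal version, with M. Comin: *Bioinformatics*, 2022.
2. L. Pellegrina, C. Pizzi, F. Vandin. Fast approximation of frequent $k$-mers and applications to metagenomics. *J. Comput. Biol.*, 2020.
3. A. Motahari, G. Bresler, D. Tse. Information theory of DNA shotgun sequencing. *IEEE Trans. Inf. Theory*, 2013.
4. G. Bresler, M. Bresler, D. Tse. Optimal assembly for high throughput shotgun sequencing. *BMC Bioinformatics*, 2013.
5. I. Shomorony, G. Kamath, F. Xia, T. Courtade, D. Tse. Partial DNA assembly: a rate-distortion perspective. arXiv:1605.01941.
6. E. Ukkonen. Approximate string-matching with $q$-grams and maximal matches. *Theoret. Comput. Sci.*, 1992.
7. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
8. A. Zimin et al. The MaSuRCA genome assembler. *Bioinformatics*, 2013.
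9. P. Medvedev, M. Brudno. Maximum likelihood genome assembly. *J. Comput. Biol.*, 2009.
10. V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. *STOC*, 2018.
11. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

# Supplemental Material

## A Analysis of the Branching Rate

**Proof of Proposition 1.** For every word $w$, fix a symbol $a_w$ maximizing $f(wa)$. Put
$$e_n=\sum_{|w|=n,\ f(w)\ge\tau}\big(f(w)-f(wa_w)\big).$$
If $f(aw)\ge\tau$, then $f(w)\ge\tau$, and the term of $aw$ in $e_{n+1}$ is at most $f(aw)-f(awa_w)$. Summing over $a$ and using stationarity gives $e_{n+1}\le e_n$.

The sum $\sum_{n\ge0}e_n$ is the expected number of prefixes $w$ of $X_1X_2\cdots$ that have $f(w)\ge\tau$ and are followed by a symbol other than $a_w$. Each such symbol at least halves the frequency of the prefix. So there are at most $\log_2(2/\tau)$ such prefixes, and $(q+1)e_q\le\log_2(256/\theta)$.

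A right surprise has probability $e_q$, and left surprises are symmetric. This proves the first inequality. The second holds for $\theta\le2^{-16}$. ∎

**Proof of Proposition 2.** Extend $c$ by $j$ symbols to the right and then $j$ symbols to the left, each time using the symbol predicted by the adjacent $q$-mer. Stop early if the frequency falls below $\tau$. Call the resulting word $w_c$.

If $w_c$ has length $k$, then $f(c)-f(w_c)\ge r(c)$. Otherwise $f(w_c)<\tau\le f(c)/2$. In both cases $f(c)-f(w_c)\ge r(c)/2$.

This difference is the probability that $c$ is the center of $X_1\cdots X_k$ but does not extend to $w_c$. These events are disjoint for distinct $c$. Each implies a right surprise in the last $j$ positions or a left surprise in the first $j$. Their total probability is therefore at most $j\beta$. ∎

## B Analysis of the First Improvement

**Proof of Proposition 3.** Let $\mathcal X$ be the set of distinct strings that are double words of the given pairs. Write a double word of $(c,K)$ as $x=awa'$. The word $w$ lies in $K$ at a specified offset and contains $c$, so
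$$3\theta/8<f(K)\le f(w)\le f(K)+\theta/4<2f(K).\tag{5}$$
An occurrence of $w$ preceded by $a$ does not extend to $K$ at this offset. Hence $f(aw)\le f(w)-f(K)\le\theta/4$.

*No word of $\mathcal X$ is a proper suffix of another.* If $awa'$ were a proper suffix of $a_1w_1a'\in\mathcal X$, then $aw$ would be a suffix of $w_1$. This gives $f(w_1)\le\theta/4$, contradicting (5). So the events "$x$ ends at position $0$", for $x\in\mathcal X$, are disjoint.

*The total frequency of $\mathcal X$ is at most $2\beta$.* Write $\phi(w)$ for the prediction made by the last $q$ symbols of $w$. By (5), that $q$-mer has frequency at least $\tau$. Words $awa'$ with $a'\ne\phi(w)$ end in a right surprise, so they contribute at most $\beta$.

Now consider words with $a'=\phi(w)$. The symbol following $w$ in $K$ is not $\phi(w)$, so (5) gives
$$f(w\phi(w))\le f(w)-f(w\phi(w)).$$
Among the middles $w$ of these words, let $\mathcal W$ consist of those having no other such middle as a proper suffix. Each word under consideration ends in $w\phi(w)$ for some $w\in\mathcal W$. By disjointness, their total frequency is at most
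$$\sum_{w\in\mathcal W}f(w\phi(w))\le\sum_{w\in\mathcal W}\big(f(w)-f(w\phi(w))\big)\le\beta.$$
The last sum is a sum of probabilities of disjoint events, each implying a right surprise at position $0$.

*Multiplicities.* Given $x$ and its offset, $K$ is unique, because $f(K)>f(w)/2$. So $x$ is counted at most $k-|x|+1$ times over all pairs. If $|x|\le R-\Delta$, this number is at most $2(R-|x|+1)$. Otherwise $\Delta>0$, and it is at most $2\Delta$. Both bounds follow. ∎

## C Analysis of CORES

We use a form of Bernstein's inequality that retains the second moment as a factor.

**Lemma 1.** *Let $Y$ be the average of $m$ i.i.d. variables with values in $[0,1/W]$, mean at most $\mu$, and second moment $\nu$. Then $\nu\le\mathbb E[Y]/W$ and, for $0<t\le\mu$,*
$$\Pr(|Y-\mathbb E Y|\ge t)\le\frac{8\nu}{mt^2}\exp\left(-\frac{mWt^2}{16\mu}\right).$$

**Proof.** The bound on $\nu$ is immediate. Put $S=mW(Y-\mathbb EY)$, $s=t/(4\mu)$ and $z=s^2mW^2\nu$. Then $z\le mWt^2/(16\mu)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm sS}\le e^z$. Hence $\mathbb E[\cosh(sS)-1]\le ze^z$.

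For $y\ge0$,
$$\cosh y-1=8\sinh^2(y/4)\cosh^2(y/4)\ge y^2e^{y/2}/8.$$
Markov's inequality with $y=smWt$ completes the proof. ∎

**Lemma 2.** *Suppose that $A=m\varepsilon^2h/\theta\ge1$. There are absolute constants $C_1\ge1$ and $\kappa>0$ such that, on every source in $\mathcal S_b$, the expected number of errors is at most*
$$\frac{C_1}{\theta}\min(1,L/b)\,e^{-\kappa A}\quad\text{in Mode I},\qquad \frac{C_1h}{\theta b}+\frac{120\Delta}{\varepsilon b}\quad\text{in Mode II}.$$

**Proof.** For each level $j$ put $n_j=(j+h)/h$. These are distinct positive integers. In both modes $W_j\ge(j+h)/4$, so
$$m\theta W_j\ge m\eta^2\theta W_j\ge An_j/4.$$
Write $\delta_j=Ce^{-\kappa An_j}$, with absolute constants $C$ large enough and $\kappa$ small enough for the estimates below.

A core occurs at most once in a read. Therefore each sum in the closing test, and each of the first three terms of (4), is an average of i.i.d. variables in $[0,1/W_j]$. The fourth term of (4) is an average of i.i.d. variables in $[0,1/L]$ with second moment $V(c,K)$.

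**Step 1: weights.** Call a core *branching* if $r(c)>\theta/64$. Such a core has $f(c)\ge2\tau$, so Proposition 2 applies to it. Put
$$\omega(c)=\min(1,f(c)/\theta),\qquad \lambda(c)=\omega(c)+r(c)/\theta.$$

Consider a family of cores or $k$-mers at or below $c$, none below another. Its total $\omega$-weight is at most $\lambda(c)$. Indeed, at most one member lies at or above a fixed most frequent $k$-mer under $c$, and the other members have total frequency at most $r(c)$.

Let $\mathcal T$ consist of the roots and the children of branching cores, and let $\mathcal T_j$ be its part at level $j$. This set does not depend on the samples. We claim that
$$\sum_{c\in\mathcal T_j}\lambda(c)=O\big(n_j\min(1,h/b)/\theta\big).$$

At the top level, the sum is at most $2/\theta$ and $j+h>b/2$, which proves the claim there. At any other level, $h\le b$ and the parents have level at most $2hn_j$. Separating the child above a most frequent $k$-mer from the other children shows that the children of a branching core $c$ have total $\lambda$-weight at most $1+2r(c)/\theta\le66r(c)/\theta$. Proposition 2 now proves the claim.

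Since $A\ge1$, we have $\sum_{n\ge1}ne^{-\kappa An}=O(e^{-\kappa A})$. Therefore
$$\sum_j\delta_j\sum_{c\in\mathcal T_j}\lambda(c)=O\big(\min(1,h/b)e^{-\kappa A}/\theta\big).\tag{6}$$

**Step 2: the closing test.** Call $c$ *misjudged* in either of two cases:

1. It is not branching and does not close.
2. It closes and $f(c)-f(K_c)>\theta/4$.

Level-$0$ cores always close and are never misjudged. We show that a level-$j$ core is misjudged with probability at most $\delta_j$.

In case 1, take $u,v$ from a most frequent $k$-mer under $c$. Both test sums have mean at most $\theta/64$, and one exceeds $\theta/32$. Apply Lemma 1 with $t=\mu=\theta/64$.

In case 2, write $K_c=ucv$. Then $f(c)>\theta/4$, and one of $f(c)-f(uc)$ and $f(c)-f(cv)$ exceeds $\theta/8$. By symmetry, consider the second. Order $\Sigma^j$ and take a median $v_0$ for the weights $f(cy)$. Split $\Sigma^j$ into the words before $v_0$, the singleton $\{v_0\}$, and the words after $v_0$.

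The complement of the class containing $v$ has weight above $\theta/8$. This is the assumption when $v=v_0$, and otherwise the weight is at least $f(c)/2$. Its empirical weight is at most $\theta/32$. There are only three such complements, and they do not depend on the sample. Apply Lemma 1 to each one of weight above $\theta/8$, with $\mu$ equal to its weight and $t=\mu/2$.

**Step 3: counting errors.** Fix the first sample. For each $k$-mer, descend from its root and stop at the first core that closes or is misjudged. All earlier cores are branching, so a stopping core belongs to $\mathcal T$. There are three possibilities.

*The descent stops at a misjudged core $c$.* Every error is frequent or reported. There are at most $\lambda(c)$ frequent $k$-mers under $c$. A leaf $c'$ produces a report with probability at most $4\omega(c')/3$, by Markov's inequality. So the expected number of errors under $c$ is at most $3\lambda(c)$. Averaging over the first sample and using Step 2, the total is at most three times (6).

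*The descent never stops.* This happens only in Mode II. The $k$-mer is not reported, and its level-$h$ core $c$ is branching. Such a core has at most $\lambda(c)\le65r(c)/\theta$ frequent $k$-mers under it. By Proposition 2, this case contributes at most $130h/(b\theta)$ errors.

*The descent stops at a leaf $c$ that is not misjudged.* Here $f(c)-f(K_c)\le\theta/4$, so only $K_c$ can be an error under $c$. Put $p=f(K_c)$.

If $p\le3\theta/8$, then $f(c)\le5\theta/8$, and an error requires $\hat f(c)\ge3\theta/4$. Lemma 1 with $\mu=\theta$ and $t=\theta/8$ bounds its probability by $\omega(c)\delta_j$.

If $p>3\theta/8$, then $f(c)<2p$ and $\omega(c)>3/8$. Apply Lemma 1 to the first three terms of (4), with $\mu=2p$ and $t=\eta p/10$. Except with probability $\omega(c)\delta_j$, all three are within $\eta p/10$ of their means. The fourth term has mean at most $\theta/4$. By Lemma 1 with $\mu=\theta$, it is within $\varepsilon/30\le\eta p/10$ of its mean except with probability
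$$O\left(\frac{V(c,K_c)}{m\varepsilon^2}e^{-\kappa AL/h}\right).\tag{7}$$
If all four bounds hold and $B(c,K_c)\le\varepsilon/30$, then $|Z-p|\le\eta p/2$ and $\hat f(c)\ge0.9p$. So $K_c$ is reported when $p\ge\theta$, is not reported when $p<\theta-\varepsilon$, and has an acceptable estimate.

The terms $\omega(c)\delta_j$ sum to at most (6). If $h>b$, there are no double words. Otherwise, apply Proposition 3 to the leaves just considered with $p>3\theta/8$. The terms (7) sum to $O\big(he^{-\kappa AL/h}/(\theta b)\big)$, and at most $120\Delta/(\varepsilon b)$ of these leaves have $B>\varepsilon/30$.

Adding the contributions proves the lemma, since $h=L$ and $\Delta=0$ in Mode I. ∎

**Proof of Proposition 4.** Put $h^*=\lfloor\gamma b/(20C_1)\rfloor$ and $c_0=1/(2400C_1)$.

If $k\le R$ and $L>h^*$, use Mode I. Choose $m$ so that $A$ is a sufficiently large constant times $\ln(2+\min(L,b)/(\gamma b))$. By Lemma 2, the expected number of errors is at most $\gamma/(10\theta)$. Since $L>\gamma b/(20C_1)$, we have $m=O(m^*)$.

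Otherwise $h^*\ge\max(L,4\Delta)$. This is immediate for $k\le R$, and for $k>R$ it follows from $1\le\Delta\le c_0\gamma b$. Use Mode II with $h=h^*$ and $m=\lceil\theta/(\varepsilon^2h)\rceil$. Each of the two terms in Lemma 2 is at most $\gamma/(20\theta)$. Since $h\ge\max(L,\gamma b/(40C_1))$, again $m=O(m^*)$.

In both cases, Markov's inequality gives success probability at least $0.9$. ∎

## D Analysis of the Lower Bounds

**Proof of Proposition 5.** Identify two symbols with $\pm1$. Fix an integer $1\le d\le b$, to be chosen at the end, and put
$$D=k-d,\qquad g=\lceil k/(64b)\rceil.$$
From $b\le k/16$ we get $g\le5k/(64b)$ and $D/g\ge12b$. From $b\ge b_0\ge k/(12\log_2(1/\theta))$ we get $2^g\le2\theta^{-3/16}$. For small $\theta$ we can therefore choose a multiple $T$ of $D$ such that
$$f_0:=2^{-g-1}/T\in[\theta,2\theta],\qquad 2\theta^{-1/2}\le T\le1/\theta.$$

**The template.** Call the positions $z_i=\lfloor iD/g\rfloor$, for $i\in\mathbb Z$, *free*. They are at least $12b$ apart, and $z_{i+g}=z_i+D$. We fill the other positions with period $T$, so that any two length-$q$ windows starting at different residues modulo $T$ disagree at an offset that is free in neither.

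A uniformly random filling has this property with positive probability. Two such windows have at least $5q/6-2$ offsets that are free in neither. The corresponding equality constraints form a forest on $\mathbb Z_T$: a cycle would require an entire coset of a nontrivial subgroup to lie in an interval of $q\le T/2$ residues. All the constraints thus hold with probability at most $2^{2-5q/6}\le4\theta^{5/2}$. There are at most $T^2\le\theta^{-2}$ pairs of windows, so the union bound applies. Fix such a filling.

**The source.** A *switch* is a pair $G=(i,y)$, where $i$ is an index modulo $gT/D$ and $y\in\{\pm1\}^{g-1}$. The number of switches is
$$M=\frac{g}{4Df_0}\ge\frac1{512b\theta}.$$
Assign a sign $\chi_G$ to each switch, and fix a rational $\alpha\in(\eta/2,3\eta/4]$. Generate the bit $\xi_i$ at position $z_i$ by
$$\Pr(\xi_i=e\mid\text{past})=\tfrac12\big(1+\alpha\,\chi_{(i,y)}\,\xi_{i-g}\,e\big),\qquad y=(\xi_{i-g+1},\dots,\xi_{i-1}).$$
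Summing over $\xi_{i-g}$ shows that these transitions preserve the uniform distribution on $g$ consecutive bits. Take the two-sided chain with these uniform marginals. Shifting the whole sequence by a uniform offset modulo $T$ gives a stationary source.

Every $q$-mer of this source determines its position modulo $T$. Since $T\ge R$, the source is repeat-free. Surprises occur only at free positions, with conditional probability at most $1/2$ in each direction. Thus $\beta\le g/D\le1/b$.

This source can be replaced by a single genome. Put $n=\max(R,k)$, and scale the rational frequencies of the $n$-mers to integers. Use them as edge multiplicities in the de Bruijn graph. The graph is balanced by stationarity, and its edges form one component because all transitions have positive probability. An Eulerian circuit spells a circular genome with the same frequencies for all words of length at most $n$. It has the same read distribution and also belongs to $\mathcal S_b$.

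**An approximation reveals most signs.** For a switch $G=(i,y)$, exactly $d$ windows of length $k$ contain $[z_{i-g},z_i]$. They contain no free position outside this interval. Filling their free positions with $(+1,y,+1)$ gives $d$ $k$-mers of frequency $f_0(1+\alpha\chi_G)$. All these $k$-mers, over all switches, are distinct.

Let each vote for $+1$ if it is reported with an estimate acceptable for the frequency $f_0(1+\alpha)$, and for $-1$ otherwise. Since $\alpha>\eta/2$, no estimate is acceptable for both $f_0(1+\alpha)$ and $f_0(1-\alpha)$. The same holds with absolute tolerance $\varepsilon/2$. As $f_0(1+\alpha)\ge\theta$, every wrong vote is an error. Guess $\chi_G$ by majority. Each wrong guess then accounts for at least $d/2$ errors.

**Reads reveal little about the signs.** Choose the signs independently and uniformly, and reveal each read's starting position modulo $T$. A read *spans* $G=(i,y)$ if it covers $[z_{i-g},z_i]$, modulo $T$, and the free bits strictly between the endpoints are $y$. Whatever the signs, this has probability
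$$\pi=4f_0\max(0,R-D).$$

The likelihood of a read is proportional to the product of $1+\alpha\chi_G\xi_{i-g}\xi_i$ over the switches it spans. Given $m$ reads, the signs are therefore independent, with log-odds
$$\Lambda_G=S_G\ln\frac{1+\alpha}{1-\alpha}.$$
Here $S_G$ sums $\xi_{i-g}\xi_i$ over the reads spanning $G$. Given the signs, $S_G$ has mean $\pm\alpha m\pi$ and variance at most $m\pi$. The logarithm is at most $3\alpha$. With $I=\alpha^2m\pi$, we obtain
$$\mathbb E|\Lambda_G|\le3(I+\sqrt I).$$

With probability at least $3/4$, the average of $|\Lambda_G|$ over the switches is at most $12(I+\sqrt I)$. Condition on such a sample and on the algorithm's randomness. The guesses are now wrong independently, each with probability at least $e^{-|\Lambda_G|}/2$. By Jensen's inequality, the expected number of wrong guesses is at least
$$\mu_0=\tfrac M2e^{-12(I+\sqrt I)}.$$
If $\mu_0\ge8$, Chebyshev's inequality gives at least $\mu_0/2$ wrong guesses with conditional probability at least $1/2$. Overall, there are then at least $d\mu_0/4$ errors with probability at least $3/8$.

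A successful algorithm must therefore have $\mu_0<8$ or $d\mu_0/4\le\gamma/\theta$. Put $\rho=d/(\gamma b)$, so that $\rho\le2/\theta$. Using the bound on $M$ and $b\le\theta^{-1/2}/16$, we find for $\rho\ge1$ that
$$e^{12(I+\sqrt I)}\ge\min\left(\frac{\theta^{-1/2}}{512},\frac{\rho}{4096}\right)\ge\frac{\sqrt\rho}{4096}.$$
So there is an absolute constant $C_0$ such that success requires
$$I=\Omega(\ln\rho)\qquad\text{whenever }\rho\ge C_0.\tag{8}$$

**Choice of $d$.** We may assume that $\gamma_0\le1/C_0$. For the first statement, take
$$d=\min\big(b,\max(L,\lceil C_0\gamma b\rceil)\big).$$
Then $\rho\ge\max\big(C_0,\min(L,b)/(\gamma b)\big)$. Also $R-D\le L+d=O(L+\gamma b)$, so $I=O\big(m\varepsilon^2(L+\gamma b)/\theta\big)$. By (8), $m=\Omega(m^*)$.

For the second statement, take $d=\min(b,k-R)$. Then $\rho\ge C_0$ and $D\ge R$. Hence $I=0$ for every $m$, contradicting (8). ∎
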